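# A Short Convergence Proof For The Retrospective Filter Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Lu and Chen for their retrospective filter trust region algorithm. Under their assumptions (a $C^2$ objective, bounded iterates, first-order coherent models with bounded Hessians, and sufficient model decrease), some limit point is stationary. If the iterates converge and the models are quadratic with asymptotically exact Hessians, the limit is second-order critical. Both results follow from the same two elementary lemmas, without estimating a lower bound for the radius. The second result also holds for nonquadratic models whose Hessians satisfy, in addition, a uniform Lipschitz condition on the trust region and along the preceding step. An example shows that the preceding step cannot be omitted from this condition.

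**Key Words.** Unconstrained optimization, trust region method, retrospective ratio, gradient filter, global convergence.

**AMS Classification.** 65K05, 90C30.

**Abbreviated title.** A short convergence proof for RFTR

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is of class $C^2$, and we write $g=\nabla f$.

A trust region method for (1.1) decreases a model of $f$ within a ball around the current iterate. In the classical method, the ratio of actual to predicted decrease decides both whether to move and how to resize the ball. The convergence theory goes back to Powell [1]; see also Moré [2], Shultz, Schnabel and Byrd [3], and Conn, Gould and Toint [4].

Each of the two decisions has since been modified. Filters, introduced by Fletcher and Leyffer [5] and made multi-dimensional by Gould, Leyffer and Toint [6], were applied to gradients by Gould, Sainvitu and Toint [7]. They allow some steps which fail the ratio test to be taken. Bastin, Malmedy, Mouffe, Toint and Tomanos [8] proposed to resize the ball by testing the new model at the old iterate.

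Lu and Chen [9] joined these ideas in their algorithm RFTR. Under assumptions recalled below, they showed that $\liminf\|g(x_k)\|=0$ (their Theorems 4.1–4.3), and that the limit of a convergent run is second-order critical (their Theorem 5.2). Their first-order proof follows [8]. It compares the decreases of consecutive models, computes a threshold below which the radius cannot shrink, and deduces a lower bound for the radius. Three cases are then treated separately. The second-order proof needs a further lemma, part of which is left to [8].

Among later work, Fan, Pan and Song [10] analyze a retrospective method whose radius tends to zero. Rieussec and Bastin [11, 12] give a common theory for several radius rules, including the retrospective one, with steps accepted by the ratio test. That theory also rests on lower bounds for the radius, one for each order of criticality, which are verified rule by rule.

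The proof given here uses two short lemmas with opposite conclusions. The first gives conditions under which the radius tends to zero. The second gives conditions under which it is eventually nondecreasing. If either convergence theorem failed, both lemmas would apply. This removes the threshold computation, the lower bound, the three cases and the separate second-order lemma. No result is quoted from the optimization literature.

The ingredients have earlier sources. Showing that the iterates would converge and the radii vanish if the gradients stayed away from zero is an argument of the type used in [1, 2]. The Taylor estimates are those of [8], and the separation of filter entries is the idea of [6, 7]. Our contribution is the arrangement, which treats the retrospective rule at both orders at once, and the example in Section 6.

Section 2 recalls the algorithm, and Section 3 contains the assumptions and the two lemmas. Sections 4 and 5 prove the first-order and second-order theorems. Section 6 settles the domain on which one assumption must hold when the models are not quadratic, and Section 7 concludes.

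## 2. Algorithm

Norms are Euclidean, $g_k=g(x_k)$, and $v_j$ is the $j$th component of a vector $v$. The trust region is $\mathcal B_k=\{x:\|x-x_k\|\le\Delta_k\}$. The filter $F$ is a finite list of gradients.

**DEFINITION 2.1** A vector $w$ *dominates* $u$ if $|w_j|\le|u_j|$ for every $j$.

**DEFINITION 2.2** A vector $v$ is *acceptable* for $F$ if for each $w\in F$ there is a $j$ with

$$|v_j|\le|w_j|-\gamma_g\|w\|. \tag{2.1}$$

To *admit* $v$ is to delete the entries of $F$ which it dominates and then add it to $F$.

**Algorithm RFTR** [9]

**Step 0.** (Initialization) Choose $x_0$, $\Delta_0>0$, and constants $\gamma_g\in(0,1/\sqrt n)$, $0<\eta_1<1$, $0<\tilde\eta_1\le\tilde\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Build a model $m_0$. Set $F=\emptyset$ and $k=0$.

**Step 1.** (Trial point) Find $x_k^+=x_k+s_k\in\mathcal B_k$ by approximately minimizing $m_k$. Put

$$a_k=f(x_k)-f(x_k^+),\qquad p_k=m_k(x_k)-m_k(x_k^+),\qquad \rho_k=a_k/p_k .$$

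**Step 2.** (New iterate) If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k^+$. If $\rho_k<\eta_1$ and $g(x_k^+)$ is acceptable for $F$, admit it and set $x_{k+1}=x_k^+$. Otherwise set $x_{k+1}=x_k$.

**Step 3.** (New model and radius) Build $m_{k+1}$. If $x_{k+1}=x_k$, choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$. Otherwise put

$$r_k=m_{k+1}(x_k)-m_{k+1}(x_{k+1}),\qquad \tilde\rho_{k+1}=a_k/r_k,$$

and choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\text{if }\tilde\rho_{k+1}<\tilde\eta_1,\\ [\gamma_2\Delta_k,\Delta_k],&\text{if }\tilde\eta_1\le\tilde\rho_{k+1}\le\tilde\eta_2,\\ [\Delta_k,\gamma_3\Delta_k],&\text{if }\tilde\rho_{k+1}>\tilde\eta_2.\end{cases}$$

Increase $k$ by one and return to Step 1.

We have moved the radius update from the start of an iteration to the end of the preceding one, and closed the intervals. Every run allowed in [9] is therefore included. A ratio with zero denominator may be given any value. As in [9], we study infinite runs.

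Iteration $k$ is *successful* if $x_{k+1}\ne x_k$. Apart from $\Delta_k>0$, we need only three properties of the radius.

**R1** If $k$ is unsuccessful, then $\Delta_{k+1}\le\gamma_2\Delta_k$.

**R2** If $k$ is successful, then $\Delta_{k+1}\le\gamma_3\Delta_k$.

**R3** If $k$ is successful and $\tilde\rho_{k+1}>\tilde\eta_2$, then $\Delta_{k+1}\ge\Delta_k$.

## 3. Basic Assumptions And Lemmas

The following assumptions are those of [9].

**A1** The iterates lie in a compact convex set $\Omega$.

**A2** $f\in C^2(R^n)$.

**A3** $m_k(x_k)=f(x_k)$ and $\nabla m_k(x_k)=g_k$ for all $k$.

**A4** The models are twice differentiable, and there is a constant $\kappa_{umh}\ge1$ with $\|\nabla^2m_k(x)\|\le\kappa_{umh}-1$ for all $x\in R^n$ and all $k$.

**A5** There is a constant $\kappa_{mdc}\in(0,1)$ such that, for all $k$,

$$p_k\ge\kappa_{mdc}\max\Big\{\|g_k\|\min\Big\{\frac{\|g_k\|}{\beta_k},\Delta_k\Big\},\ |\tau_k|\min\{\tau_k^2,\Delta_k^2\}\Big\},$$

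where $\beta_k=1+\sup_{x\in\mathcal B_k}\|\nabla^2m_k(x)\|$ and $\tau_k=\min\{0,\lambda_{\min}(\nabla^2m_k(x_k))\}$.

The algorithm evaluates $m_k$ in $\mathcal B_k$ and at $x_{k-1}$. With $x_{-1}=x_0$, we therefore put

$$T_k=\mathcal B_k\cup[x_{k-1},x_k],\qquad \omega_k=\sup_{y\in T_k}\|\nabla^2f(y)-\nabla^2m_k(y)\|.$$

The set $T_k$ contains the segment from $x_k$ to each of its points. By A3 and Taylor's theorem,

$$|f(y)-m_k(y)|\le\omega_k\|y-x_k\|^2\qquad\text{for } y\in T_k. \tag{3.1}$$

**LEMMA 3.1** Let A2–A4 hold and let $x_k\to x^*$. Suppose that, for some $c>0$ and all large $k$,

$$p_k\ge c\min\{1,\Delta_k^2\}. \tag{3.2}$$

Then $\Delta_k\to0$. Consequently the sets $T_k$ shrink to $x^*$, that is, $\max_{y\in T_k}\|y-x^*\|\to0$.

**PROOF** If $k$ is large and successful, then $x_k^+=x_{k+1}$, and Taylor's theorem for $m_k$ gives

$$c\min\{1,\Delta_k^2\}\le p_k\le\|g_k\|\,\|x_{k+1}-x_k\|+\kappa_{umh}\|x_{k+1}-x_k\|^2 .$$

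The right side tends to zero because $x_k\to x^*$. So, given $\delta>0$, there is a $K$ such that $\gamma_3\Delta_k\le\delta$ for every successful $k\ge K$. By R1 and R2,

$$\Delta_{k+1}\le\max\{\gamma_2\Delta_k,\delta\}\qquad\text{for all } k\ge K.$$

Hence $\Delta_{K+i}\le\max\{\gamma_2^i\Delta_K,\delta\}$, which equals $\delta$ for large $i$. $\square$

**LEMMA 3.2** Let A2–A4 hold. Suppose that $p_k>0$ for all large $k$ and that

$$(\omega_k+\omega_{k+1})\cdot\frac{\Delta_k^2}{p_k}\to0. \tag{3.3}$$

Then $\Delta_{k+1}\ge\Delta_k$ for all large $k$. In particular, $\Delta_k\not\to0$.

**PROOF** By A3 and (3.1),

$$|a_k-p_k|=|f(x_k^+)-m_k(x_k^+)|\le\omega_k\Delta_k^2=o(p_k).$$

Thus $\rho_k=a_k/p_k\to1$, and $x_{k+1}=x_k^+$ for all large $k$. These iterations are successful, since $p_k>0$ implies $x_k^+\neq x_k$. For such $k$, A3 and (3.1) with index $k+1$ and $y=x_k$ give

$$|a_k-r_k|=|f(x_k)-m_{k+1}(x_k)|\le\omega_{k+1}\Delta_k^2=o(p_k).$$

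Hence $r_k/p_k\to1$ as well. Therefore $\tilde\rho_{k+1}=a_k/r_k\to1$, and R3 applies for all large $k$. $\square$

## 4. First Order Convergence

The filter plays a part only in this section, where we show that a run whose gradients stay away from zero must converge.

**THEOREM 4.1** Under A1–A5,

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**PROOF** Assume instead that $\|g_k\|\ge\varepsilon>0$ for all $k\ge K$. Since $\beta_k\le\kappa_{umh}$, A5 gives a constant $c>0$ with

$$p_k\ge c\min\{1,\Delta_k\}\qquad\text{for } k\ge K. \tag{4.1}$$

Each vector admitted from iteration $K$ on is the gradient at the next iterate, so its norm is at least $\varepsilon$. Let $u$ and $v$ be two such vectors, with $u$ admitted first. An entry is deleted only by a later entry which dominates it, and domination is transitive. So when $v$ is tested, $F$ contains an entry $w$, possibly $u$ itself, which dominates $u$ and has $\|w\|\ge\varepsilon$. By (2.1), for some $j$,

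$$|v_j|\le|w_j|-\gamma_g\varepsilon\le|u_j|-\gamma_g\varepsilon .$$

These vectors are thus at mutual distance at least $\gamma_g\varepsilon$. They lie in the compact set $g(\Omega)$, so there are only finitely many admissions.

For each large $k$ we therefore have either $\rho_k\ge\eta_1$ or $x_{k+1}=x_k$. In both cases, by (4.1),

$$f(x_k)-f(x_{k+1})\ge\eta_1c\min\{1,\|x_{k+1}-x_k\|\}.$$

The left sides telescope and $f$ is bounded on $\Omega$, so the right sides are summable. Hence $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to some $x^*$.

Since (4.1) implies (3.2), Lemma 3.1 shows that $\Delta_k\to0$ and that the $T_k$ shrink to $x^*$. Then $\omega_k$ is bounded, by A2 and A4, while $\Delta_k^2/p_k\le\Delta_k/c$ for large $k$. Thus (3.3) holds, and Lemma 3.2 contradicts $\Delta_k\to0$. $\square$

By A1 and the continuity of $g$, some limit point of $\{x_k\}$ is stationary. If only finitely many iterations are successful, the sequence is eventually constant and its final value is stationary. Theorem 4.1 therefore contains Theorems 4.1, 4.2 and 4.3 of [9].

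## 5. Second Order Convergence

Two more assumptions are needed on the model Hessians.

**A6** If $g_k\to0$, then $\|\nabla^2f(x_k)-\nabla^2m_k(x_k)\|\to0$.

**A7** There is a constant $\kappa_{lch}$ such that $\|\nabla^2m_k(y)-\nabla^2m_k(x_k)\|\le\kappa_{lch}\|y-x_k\|$ for all $k$ and all $y\in T_k$.

Assumption A6 is that of [9]. The models in [9] are introduced as quadratics, for which A7 holds with $\kappa_{lch}=0$. The Lipschitz condition printed there is stated on $\mathcal B_k$, whereas ours also covers the segment $[x_{k-1},x_k]$. This makes no difference for quadratic models. For general models the segment is needed, since Section 6 shows that the theorem is false without it.

**THEOREM 5.1** Let A1–A7 hold and let $x_k\to x^*$. Then $g(x^*)=0$ and $\nabla^2f(x^*)$ is positive semidefinite.

**PROOF** By Theorem 4.1, $g_k\to g(x^*)=0$. Hence $\nabla^2m_k(x_k)\to\nabla^2f(x^*)$, by A2 and A6.

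Assume that $\nabla^2f(x^*)$ has a negative eigenvalue. Then $\tau_k$ has a negative limit, so A5 gives (3.2). By Lemma 3.1, $\Delta_k\to0$ and the $T_k$ shrink to $x^*$. By A7 and A2,

$$\omega_k\le\sup_{y\in T_k}\Big(\|\nabla^2f(y)-\nabla^2m_k(x_k)\|+\kappa_{lch}\|y-x_k\|\Big)\to0,$$

while $\Delta_k^2/p_k\le1/c$ for large $k$. Thus (3.3) holds, and Lemma 3.2 contradicts $\Delta_k\to0$. $\square$

This proves Theorem 5.2 of [9] for its quadratic models, and for all other models satisfying A7.

## 6. An Example

The proofs above do not depend on this section. Its purpose is to show that, for nonquadratic models, $T_k$ cannot be replaced by $\mathcal B_k$ in A7.

Let $f(u,v)=u^2-v^2$, $t_k=2^{-k}$, and $\gamma_1\le\frac12<\gamma_2$. Take a smooth function $\varphi$ supported in $[3,5]$ with $\varphi(4)=12/\tilde\eta_1$. Put

$$x_k=(2t_k,0),\qquad \Delta_k=t_k,\qquad s_k=(-t_k,0),\qquad m_k(u,v)=f(u,v)+t_k^2\,\varphi(u/t_k).$$

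Assumptions A1 and A2 are clear, and A4 holds because $\|\nabla^2m_k\|\le2+\max|\varphi''|$. On $\mathcal B_k$ we have $u\le3t_k$, so $m_k$ and $f$ agree there together with their derivatives. This gives A3 and A6, and shows that $\nabla^2m_k$ is constant on $\mathcal B_k$. Finally, $p_k=3t_k^2$, $\|g_k\|=4t_k$ and $\tau_k=-2$, so A5 holds with $\kappa_{mdc}=3/4$.

Since $\rho_k=1$, the point $x_k+s_k=x_{k+1}$ is accepted. As $x_k=(4t_{k+1},0)$, we have

$$a_k=12\,t_{k+1}^2,\qquad r_k=(12+\varphi(4))\,t_{k+1}^2,\qquad \tilde\rho_{k+1}=\frac{\tilde\eta_1}{1+\tilde\eta_1}<\tilde\eta_1 .$$

The choice $\Delta_{k+1}=\Delta_k/2$ is therefore permitted, both here and in [9]. We have obtained a run of RFTR which converges to the origin, where $\nabla^2f$ has the eigenvalue $-2$.

## 7. Conclusion and perspectives

Both convergence theorems reduce to the single condition (3.3). At a nonstationary limit, its first factor is bounded and its second tends to zero. At a stationary limit with negative curvature, A6 and A7 reverse these roles.

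The proofs use the radius rule only through R1–R3, and never use the bound $\Delta_{k+1}\ge\gamma_1\Delta_k$. They therefore also cover the update used in the numerical experiments of [9], which takes $\gamma_1\|s_k\|$, $\Delta_k$ or $\max\{\gamma_3\|s_k\|,\Delta_k\}$ in the three cases of Step 3 and need not satisfy that bound. It is enough that the radius stay positive and satisfy R1 at unsuccessful iterations.
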